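# AN ASYMPTOTICALLY SHARP THRESHOLD FOR MATCHING NORMAL MOMENTS ON A UNIFORM GRID

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** This paper determines, asymptotically, how many moments of a multivariate normal distribution can be reproduced exactly by a probability distribution on a uniform grid. The question comes from the multiple model design of drug dosage, which needs a discrete prior. Milman, Jiang, Jelliffe and Wang [1] obtain one from a normal population model by placing a uniform grid on each parameter and maximizing entropy under moment constraints. They point out that the constraints may have no solution on the chosen grid, and that this is rarely known in advance. The same question arises in the maximum entropy discretization of distributions and Markov processes [2,3], and in the choice of velocity sets for lattice Boltzmann methods [4,5].

It is classical that sufficiently rich sets of nodes support nonnegative rules of any fixed order [6]. For the uniform distribution on an interval, the number of equally spaced nodes needed for order $n$ grows like $n^2$ [7,8]. For the normal distribution, rules of particular orders have been computed on lattices [4,5] and with free nodes [9]. We know of no earlier determination of the threshold for a grid, even with one parameter.

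Measure each of the $q$ parameters in units of its mesh, so that the grid is $\mathbb Z^q$. Let $\Sigma$ be the covariance, and let $s$ be the minimum of $v^t\Sigma v$ over nonzero integer vectors $v$. We prove that for fixed $q$, as $s\to\infty$, the highest order through which all moments can be matched is

$$(\tau^*+o(1))\,s,\qquad \tau^*\approx 10.94 .$$

The constant $\tau^*$ is the root of an explicit equation in elliptic integrals. It is the same for every dimension, mean and correlation structure. For independent parameters the error is $O(\log s)$, uniformly in $q$. For independent parameters, and for a class of correlated ones with $q$ fixed, the least number of grid points per axis that permits order $n$ is $(\kappa+o(1))n$, where $\kappa\approx1.016$.

Section 2 defines these constants and states the main theorem. The construction uses a density found by Douglas and Kazakov [10]. It solves a constrained equilibrium problem of the kind studied by Rakhmanov [11] and by Dragnev and Saff [12], and it governs the orthogonal polynomials of the discrete normal weight [13]. We verify directly the properties that we need.

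Section 3 proves feasibility below the threshold. Beyond order $\pi^2s/2$, a polynomial times the normal density can be exponentially larger between the grid points than on them, so the usual sampling estimates fail. We restore such an estimate by changing the weight. A growth bound along complex lines then makes the one dimensional weight work on every lattice. The compactness argument follows Beurling [14], and the passage from sampling to positive weights by duality is as in [15].

Section 4 proves infeasibility above the threshold by exhibiting a polynomial that is nonnegative on the grid and has negative expectation. Its zeros lie in adjacent pairs, as in the classical discrete moment problem [16]. Its expectation is found from the contour integral for the error of the trapezoidal rule [17].

Section 5 draws consequences for the maximum entropy solution, the size of the grid and the best choice of lattice. Section 6 gives numerical values and examples.

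**2. Moment Matching on a Grid.** Let $X$ be normal on $\mathbb R^q$, with mean $\mu$, positive definite covariance $\Sigma$ and density $\phi$. After each parameter is shifted and divided by its mesh, the sample space is a set $\Gamma\subset\mathbb Z^q$, finite or not. A probability distribution $p$ on $\Gamma$ *matches to order $n$* if

$$\sum_{x\in\Gamma}p(x)P(x)=\mathbb E\,P(X)\tag{2.1}$$

for all polynomials $P$ of total degree at most $n$, the sums converging absolutely. Let $n^*$ be the highest order attainable on $\mathbb Z^q$, and put

$$s(\Sigma)=\min\{v^t\Sigma v:\ v\in\mathbb Z^q,\ v\ne0\}.\tag{2.2}$$

We first attach three numbers to each $\tau>0$. For $\tau\le\pi^2/2$ let $a=\gamma=0$ and $b=\sqrt{2\tau}$. For $\tau>\pi^2/2$ let $K,E$ be the complete elliptic integrals of modulus $k\in(0,1)$, and define $k,a,b,\gamma$ by

$$\tau=2K\,[\,2E-(1-k^2)K\,],\qquad b=2K,\quad a=kb,\quad \gamma=b\sqrt{1-E/K}.\tag{2.3}$$

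The bracket has derivative $(E-(1-k^2)K)/k>0$ and increases from $\pi/2$ to $2$. Hence $k$ is well defined and $a,b,\gamma$ are continuous in $\tau$. Moreover $b=b(\tau)$ is increasing and $b/\tau$ is decreasing. In both cases $\tau=(a^2+b^2)/2-\gamma^2$.

Let $R(z)=\sqrt{(z^2-a^2)(z^2-b^2)}$ be analytic off $[-b,-a]\cup[a,b]$, with $R\sim z^2$ at infinity. In the closed upper half plane define

$$F(z)=\int_b^z\frac{\zeta^2-\gamma^2}{R(\zeta)}\,d\zeta,\qquad W(z)=-\operatorname{Re}\int_b^zF(\zeta)\,d\zeta.\tag{2.4}$$

In the first case $F=\sqrt{z^2-b^2}$. In the second, let $K',E'$ be the complementary integrals. The standard formulas and Legendre's relation give

$$\int_0^a\frac{x^2-\gamma^2}{|R|}dx=b(K-E)-\frac{\gamma^2K}b=0,\qquad \int_a^b\frac{x^2-\gamma^2}{|R|}dx=bE'-\frac{\gamma^2K'}b=\pi .$$

In particular $\gamma\le a$.

We can now follow $F$ along the positive axis. On $(b,\infty)$ it is real, with $F'\ge1$. As $x$ moves from $b$ to $a$, it moves up the imaginary axis from $0$ to $i\min(b,\pi)$. If $a>0$, then on $[0,a]$

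$$F(x)=i\pi+\int_x^a\frac{u^2-\gamma^2}{|R(u)|}\,du,$$

and the integral is nonnegative and vanishes at $x=0$.

Since $F'$ is real on the imaginary axis, $F$ is imaginary there, and $F(-\bar z)=-\overline{F(z)}$. At infinity $F(z)=z-\tau/z+O(z^{-3})$. Put $\rho=\pi^{-1}\operatorname{Im}F$ on the real line. The Schwarz formula gives, for a constant $\ell$,

$$F(z)=z-\int\frac{\rho(u)\,du}{z-u},\qquad W=U-\tfrac12\operatorname{Re}z^2,\qquad U(z)=\int\log|z-u|\,\rho(u)\,du-\ell.\tag{2.5}$$

These formulas extend $F$ to $\mathbb C\setminus[-b,b]$, and extend $U$ and $W$ continuously to $\mathbb C$.

We have $\partial_xW=-\operatorname{Re}F$ and $\partial_yW=\operatorname{Im}F$. The harmonic function $\operatorname{Re}F$ is nonnegative on the boundary of the first quadrant and equals $x+o(1)$ at infinity. It is therefore nonnegative in the quadrant. Finally, if $Q$ is a polynomial of degree at most $\tau s$, then $\log|Q|-sU$ is subharmonic and bounded above off $[-b,b]$, so the maximum principle applies to it. We have proved

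**Lemma 2.1.** The density $\rho$ is even, has mass $\tau$ and support $[-b,b]$, satisfies $0\le\rho\le1$, and equals $1$ on $(-a,a)$. Moreover:

(i) On the real line $W$ is even and $C^1$. It is nonnegative on $[-b,b]$, zero for $a\le|x|\le b$, and at most $-(|x|-b)^2/2$ for $|x|\ge b$.

(ii) For each $y\ge0$, $W(x+iy)$ is a nonincreasing function of $|x|$.

(iii) If $\deg Q\le\tau s$ and $|Q|\le Me^{sU}$ on $[-b,b]$, then the same bound holds on $\mathbb C$.

Along the imaginary axis $\operatorname{Im}F$ is increasing. Let $\eta=\eta(\tau)$ be the solution of $F(i\eta)=2\pi i$, that is,

$$\min(b,\pi)+\int_0^\eta\frac{(t^2+\gamma^2)\,dt}{\sqrt{(t^2+a^2)(t^2+b^2)}}=2\pi.\tag{2.6}$$

The integrand is at most $1$, and $\operatorname{Im}F(iy)\ge y$ by (2.5). Hence $\pi\le\eta\le2\pi$. Feasibility will be decided by the sign of

$$J(\tau)=W(i\eta)-2\pi\eta .$$

By Lemma 2.1(ii) and the quadratic decay of $W$ along horizontal lines,

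$$\int_{-\infty}^\infty e^{sW(x+i\eta)-2\pi\eta s}\,dx\le Ce^{sJ}\qquad(s\ge1),\tag{2.7}$$

where $C$ is bounded for $\tau$ in compact subsets of $(0,\infty)$.

To compute $J$, put $A=\sqrt{\eta^2+a^2}$ and $B=\sqrt{\eta^2+b^2}$, so that $R(i\eta)=-AB$. The substitution $w=z^2$ gives

$$\operatorname{Re}\int_b^{i\eta}\frac{z\,dz}{R}=\frac12\log\frac{B+A}{B-A}.\tag{2.8}$$

Integration by parts gives $J=\operatorname{Re}\int_b^{i\eta}zF'\,dz$. Since $zF'=R'/2+\tau z/R$,

$$J(\tau)=\frac\tau2\log\frac{B+A}{B-A}-\frac{AB}2.\tag{2.9}$$

**Lemma 2.2.** The function $J$ is continuous and strictly increasing, and has a unique zero $\tau^*$. Near this zero, $|J(\tau)|\ge c|\tau-\tau^*|$ for some $c>0$.

Proof. Continuity follows from (2.6) and (2.9). We claim that $\partial_\tau F=-z/R$ for $\tau\neq\pi^2/2$. This is immediate when $\tau<\pi^2/2$.

When $\tau>\pi^2/2$, the jump of $F$ across $(-a,a)$ is the constant $2\pi i$. Across the rest of $(-b,b)$ both $F$ and $R$ change sign. Hence $R\,\partial_\tau F$ has no jumps. Near each $e\in\{\pm a,\pm b\}$, in either half plane, $F$ is one of the constants $0,\pm i\pi$ plus $(z-e)^{1/2}$ times an analytic function depending smoothly on $\tau$. So $R\,\partial_\tau F$ is bounded there, and is therefore entire. It equals $-z+O(1/z)$ at infinity, which proves the claim.

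Now $F(b)=0$, and $\eta$ is a stationary point of $W(iy)-2\pi y$. Thus $J'(\tau)$ equals (2.8), which is at least $A/B$. This ratio is bounded below on compact sets, and it tends to $1$ as $\tau\to\infty$ because $A/B\ge a/b$. Since $J\to-2\pi^2$ as $\tau\to0$, the lemma follows.///

We can now state the main result.

**Theorem 2.3.** Write $s=s(\Sigma)$.

(a) There is an absolute constant $C$ such that, for all $q$, $\mu$ and $\Sigma$,

$$n^*\le\tau^*s+C\log(2+s).$$

If $\Sigma$ is diagonal, then also $n^*\ge\tau^*s-C\log(2+s)$.

Next fix $q$, $0<\tau<\tau^*$ and $\epsilon>0$. There are $c,s_0>0$ such that the following hold for all $\mu$ and $\Sigma$ with $s\ge s_0$.

(b) If $\Gamma\subset\mathbb Z^q$ contains every integer point with

$$|\Sigma^{-1/2}(x-\mu)|\le(b(\tau)+\epsilon)\sqrt s,$$

then some $p$ on $\Gamma$ matches to order $\lfloor\tau s\rfloor$ and satisfies $|p(x)/\phi(x)-1|\le e^{-cs}$ on $\Gamma$.

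(c) If $v$ attains the minimum in (2.2), then every $p$ on $\mathbb Z^q$ that matches to order $\lfloor\tau s\rfloor$ gives positive mass to each of the half spaces

$$\pm v^t(x-\mu)>(b(\tau)-\epsilon)s.$$

Parts (a) and (b) give $n^*=(\tau^*+o(1))s$ for fixed $q$. By the Cauchy–Schwarz inequality, part (c) shows that $b(\tau)$ in (b) cannot be replaced by a smaller number.

**3. The Feasible Case.** Fix $q$, $\tau<\tau^*$ and $\delta\in(0,1)$. Constants in this section depend only on these three numbers. For now $s$ is a large free parameter, and $\varphi(x)=e^{-s|x|^2/2}$.

Let $L$ be a translate of a lattice in $\mathbb R^q$. Let $m_L$ be the measure that gives each point of $L$ a mass equal to the volume of a fundamental cell. Write $\hat f(\lambda)=\int f(x)e^{2\pi i\lambda\cdot x}dx$. For Schwartz functions, Poisson summation gives

$$\Big|\int f\,dm_L-\int f\,dx\Big|\le\sum_{\lambda\ne0}|\hat f(\lambda)|,\tag{3.1}$$

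where $\lambda$ runs over the dual lattice.

If all nonzero dual vectors have length at least $1$, then $m_L$ gives every unit ball mass at most a constant $C_q$. To see this, apply (3.1) to the translates of a nonnegative Schwartz function that exceeds $1$ on the unit ball and has spectrum in $|\lambda|\le1/2$.

We assume in this section that

$$|\lambda|\ge(1+\delta)s\quad\text{for every nonzero dual vector }\lambda\text{ of }L.\tag{3.2}$$

The first lemma is the reason that the threshold is the same in every dimension.

**Lemma 3.1.** If $\deg P\le\tau s$ and $|P(x)|\le e^{sU(|x|)}$ on $\mathbb R^q$, then

$$|P(x+iy)|\le e^{sU(|x|)+\pi s|y|}\qquad(x,y\in\mathbb R^q).$$

Proof. Restrict $P$ to the line through $x$ in the direction $y\ne0$. Parametrize the line by arc length $t$, measured from its point nearest the origin, and let $d$ be the distance of that point from the origin. This gives a polynomial $Q$ with $\log|Q(t)|\le sU(\sqrt{d^2+t^2})$ for real $t$. For $\operatorname{Im}t\ge0$ define

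$$H(t)=\int_0^d2\log\big|t+i\sqrt{d^2-u^2}\big|\,\rho(u)\,du+\int_d^\infty\log|t^2+d^2-u^2|\,\rho(u)\,du-\ell .$$

This function is harmonic in the upper half plane and is $\tau\log|t|+O(1)$ at infinity. Because $\rho$ is even, it equals $U(\sqrt{d^2+t^2})$ on the real axis. Both integrands increase with $\operatorname{Im}t$, so $H(t)\ge H(\operatorname{Re}t)$. The maximum principle therefore gives $\log|Q|\le sH$.

It remains to show that the derivative of $H$ with respect to $\operatorname{Im}t$ is at most $\pi$. Since the integrands are increasing, replacing $\rho$ by $1$ can only enlarge this derivative. It is thus at most $-\operatorname{Im}I(t)$, where

$$I(t)=\int_0^d\frac{2\,du}{t+i\sqrt{d^2-u^2}}+\int_d^\infty\frac{2t\,du}{t^2+d^2-u^2}.$$

Take $t$ and $w=\sqrt{t^2+d^2}$ in the open first quadrant. Then

$$I(t)=\int_0^\infty\frac{2t\,du}{w^2-u^2}-i\int_0^d\frac{2\sqrt{d^2-u^2}}{w^2-u^2}\,du=-\frac{i\pi t}w-i\pi\Big(1-\frac tw\Big)=-i\pi .$$

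By analyticity, $I=-i\pi$ in the whole upper half plane.///

For $\deg P\le\tau s$ put

$$\|P\|=\sup_{\mathbb R^q}|P(x)|e^{-sU(|x|)}=\sup_{\mathbb R^q}|P(x)|\varphi(x)e^{-sW(|x|)}.$$

By Lemma 2.1(iii), applied on lines through the origin, the supremum is attained in the ball $|x|\le b$. This norm is controlled by the values on the grid.

**Lemma 3.2.** For all large $s$, all $L$ satisfying (3.2), and all $P$ of degree at most $\tau s$,

$$\|P\|\le Cs^q\int_{|x|\le b+\delta}|P|\varphi\,dm_L .$$

Proof. Otherwise there is a sequence of triples $(s,L,P)$ with $s\to\infty$ and $\|P\|=1$, along which $s^q$ times the integral tends to zero. Let $x_0$, with $|x_0|\le b$, attain the norm. The function $U(|x|)$ is $C^1$ on $\mathbb R^q$. Let $\theta$ be its gradient at $x_0$, and put

$$g_s(z)=P(x_0+z/s)\exp\{-sU(|x_0|)-\theta\cdot z\}.$$

Then $|g_s(0)|=1$. Lemma 3.1 and the local uniform continuity of the gradient give $|g_s(z)|\le e^{\pi|\operatorname{Im}z|+o(1)}$, uniformly on compact subsets of $\mathbb C^q$. Along a subsequence, $g_s$ therefore converges locally uniformly to an entire function $g$ with

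$$|g(0)|=1,\qquad |g(z)|\le e^{\pi|\operatorname{Im}z|}.$$

Let $z$ be real and bounded, and let $x=x_0+z/s$. Lemma 2.1(i) gives $sW(|x|)\ge-o(1)$, so $|g_s(z)|\le2|P(x)|\varphi(x)$ for large $s$. The grid $L_s=s(L-x_0)$ has cells $s^q$ times as large as those of $L$. Hence the integral of $|g_s|$ against $m_{L_s}$ over any fixed ball tends to zero. The nonzero dual vectors of $L_s$ have length at least $1+\delta$, so the measures $m_{L_s}$ are uniformly bounded on unit balls. It follows that

$$\int_{|z|\le r}|g|\,dm_{L_s}\to0\quad\text{for every }r.\tag{3.3}$$

By the Paley–Wiener theorem, $g$ has spectrum in $|\lambda|\le1/2$. By Cauchy's estimates, each of its derivatives is bounded on $\mathbb R^q$. Choose a Schwartz function $\psi$ with $\psi(0)=1$ and spectrum in $|\lambda|\le\delta/4$. Then $f=|g\psi|^2$ is a Schwartz function with spectrum in $|\lambda|\le1+\delta/2$, and (3.1) gives

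$$\int f\,dm_{L_s}=\int f\,dx>0 .$$

But (3.3), the decay of $f$ and the bound on unit balls make the left side tend to zero. This is a contradiction.///

**Proposition 3.3.** Let $s$ be large, let $L$ satisfy (3.2), and let $S\subset L$ contain all points of $L$ with $|x|\le b+\delta$. Then there is a real function $u$ on $S$ with $|u|\le e^{-cs}$ and

$$\int P\varphi\,dx=\int_S(1+u)P\varphi\,dm_L\qquad(\deg P\le\tau s).$$

Proof. Let $\mathcal E(P)=\int P\varphi\,dx-\int_SP\varphi\,dm_L$. By Lemma 2.1(i), the omitted points satisfy

$$\int_{L\setminus S}|P|\varphi\,dm_L\le C\|P\|e^{-s\delta^2/4}.$$

Next let $\lambda\ne0$ be a dual vector, and rotate it onto the positive first axis. Integrating $P\varphi$ over the other coordinates gives $Q(t)e^{-st^2/2}$, where $\deg Q\le\tau s$. For $|t|\le b$, Lemma 2.1(i) and (ii) give

$$|Q(t)|e^{-st^2/2}\le\|P\|\int_{\mathbb R^{q-1}}e^{sW(|(t,x')|)}dx'\le C\|P\|e^{sW(t)}.$$

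Indeed, the integrand is at most $e^{sW(t)}$, the region $|x'|>b$ contributes $O(1)$, and $W(t)\ge0$.

By Lemma 2.1(iii), $|Q(z)e^{-sz^2/2}|\le C\|P\|e^{sW(z)}$ for all complex $z$. Move the Fourier integral to the line $\operatorname{Im}z=\eta$ and use (2.7):

$$|\widehat{P\varphi}(\lambda)|\le C\|P\|\,e^{sJ}e^{-2\pi\eta(|\lambda|-s)} .$$

Distinct dual vectors are at least $s$ apart, so at most $(2r+1)^q$ of them have length at most $rs$. The sum in (3.1) is therefore at most $C\|P\|e^{sJ}$. Since $J(\tau)<0$, Lemma 3.2 gives

$$|\mathcal E(P)|\le e^{-cs}\int_S|P|\varphi\,dm_L .$$

By the Hahn–Banach theorem, the functional $P\varphi\mapsto\mathcal E(P)$ extends to real $L^1(S,m_L)$ with norm at most $e^{-cs}$. The function $u$ that represents the extension has the required properties.///

Proof of Theorem 2.3(b). Choose $\delta$ so small that $\tau'=(1+\delta)^2\tau$ satisfies $\tau'<\tau^*$ and $b(\tau')+\delta\le b(\tau)+\epsilon$. Put $s'=s(\Sigma)/(1+\delta)^2$, so that $\tau's'=\tau s(\Sigma)$.

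The map $x\mapsto(s'\Sigma)^{-1/2}(x-\mu)$ takes the law of $X$ to the density proportional to $e^{-s'|x|^2/2}$. It takes $\mathbb Z^q$ to a grid whose shortest nonzero dual vector has length $\sqrt{s's(\Sigma)}=(1+\delta)s'$. Apply Proposition 3.3, with $\tau'$ and $s'$, to the image of $\Gamma$. Transforming back gives $p=(1+u)\phi$, which is positive and satisfies (2.1).///

**4. The Infeasible Case.** If $p$ matches to order $n$ and $v\in\mathbb Z^q$, then its image under $x\mapsto v^tx$ lies on $\mathbb Z$ and matches $v^tX$ to order $n$. The negative statements of Theorem 2.3 thus reduce to one parameter, with variance $s$. After centering and dividing by $s$, the grid is $L=(\xi+\mathbb Z)/s$ for some real $\xi$, and the density is proportional to $\varphi(z)=e^{-sz^2/2}$.

Put $\chi(z)=e^{2\pi i(sz-\xi)}$. In the Poisson formula, move the terms of positive frequency to the line $\operatorname{Im}z=\eta$ and sum them. For real polynomials $P$ this gives

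$$\int P\varphi\,dx=\int P\varphi\,dm_L-\mathcal A(P),\qquad \mathcal A(P)=2\operatorname{Re}\int_{\operatorname{Im}z=\eta}\frac{P\varphi\chi}{1-\chi}\,dz.\tag{4.1}$$

In this section $s$ is large. Estimates are uniform in $\xi$, and in $\tau$ over compact subsets of $(0,\infty)$.

**Lemma 4.1.** Let $\tau s$ be an even integer. There is a real polynomial $\omega$ of degree $\tau s$, with simple zeros $x_j\in L\cap[-b,b]$, such that:

(i) $|\omega\varphi|\le s^Ce^{sW}$ on $\mathbb C$, and $|\omega\varphi|\ge s^{-C}e^{sW}$ at distance at least $1/s$ from the zeros.

(ii) $0\le\omega(x)\varphi(x)\le s^C\exp\{-s(|x|-b)_+^2/2\}$ for $x\in L$.

(iii) $(\omega\varphi)'/(\omega\varphi)=-sF+O(1)$ for $\operatorname{Im}z\ge1$.

(iv) The Lagrange polynomials $l_j$ of the nodes $x_j$ satisfy $|l_j\varphi|\le s^C\varphi(x_j)e^{sW}$ on $\mathbb C$.

Proof. Let $N(x)=s\int_{-b}^x\rho$, and define $t_i$ by $N(t_i)=2i-1$ for $1\le i\le\tau s/2$. Since $\rho\le1$, the intervals $(t_i-1/s,\,t_i+1/s]$ are disjoint and lie in $[-b,b]$. Each contains two adjacent points of $L$. Let the $x_j$ be all these points, and put

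$$\omega(z)=e^{-s\ell}\prod_j(z-x_j).$$

The counting function of the $x_j$ differs from $N$ by at most $4$, and agrees with it at $\pm b$. Integration by parts therefore bounds $|\sum_jf(x_j)-s\int f\rho|$ by four times the variation of $f$ on $[-b,b]$. Taking $f(u)=1/(z-u)$ gives (iii).

Now take $f(u)=\log\max(|z-u|,1/s)$, whose variation is $O(\log s)$ uniformly in $z$. Replacing $f$ by $\log|z-u|$ changes $s\int f\rho$ by $O(1)$. Hence

$$e^{-s\ell}\prod_j\max(|z-x_j|,1/s)=e^{sU(z)+O(\log s)}.$$

This proves (i). It also gives $|\omega(z)/(z-x_j)|\le s^Ce^{sU(z)}$ and $|\omega'(x_j)|\ge s^{-C}e^{sU(x_j)}$. Since $W(x_j)\ge0$, we have $e^{-sU(x_j)}\le\varphi(x_j)$, and (iv) follows.

Each adjacent pair of zeros contributes a factor that is nonnegative on $L$, so $\omega\ge0$ there. Suppose $x\in L$ and $|x|\le a-1/s$, and choose $i$ with $2i-2<N(x)\le2i$. As $N$ has slope $s$ within $1/s$ of $x$, the point $x$ lies in the $i$th interval, and $\omega(x)=0$. At the other points of $L\cap[-b,b]$ we have $sW=O(1)$. Now (ii) follows from (i) and Lemma 2.1(i).///

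Thus $\omega$ vanishes on the grid wherever $\omega\varphi$ is exponentially large between grid points. When $J>0$, this makes $\mathcal A$ the dominant term in (4.1).

Proof of Theorem 2.3(a). For the upper bound, choose $\tau$ so that $\tau s$ is an even integer within $2$ of $\tau^*s+C_1\log s$. Here $C_1$ is a large constant, and the constants $C$ below do not depend on it.

Put $G=\omega\varphi\chi$ and $\beta=F'(i\eta)=(\eta^2+\gamma^2)/(AB)>0$. By Lemma 4.1,

$$|G(i\eta)|\ge s^{-C}e^{sJ},\qquad G'/G=-s(F-2\pi i)+O(1)\quad\text{on }\operatorname{Im}z=\eta .$$

Since $F(i\eta)=2\pi i$, for real $|x|\le s^{-2/5}$ we obtain

$$G(x+i\eta)=G(i\eta)\,e^{-s\beta x^2/2}(1+o(1)).$$

For $|x|>s^{-2/5}$, Taylor's formula at $x=s^{-2/5}$ and Lemma 2.1(ii) give $W(x+i\eta)\le W(i\eta)-cs^{-4/5}$. By Lemma 4.1(i) and the quadratic decay of $W$, this part of the line is negligible. So for bounded real $t$, the polynomial $P(x)=(x-t)^2\omega(x)$ has

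$$\mathcal A(P)=2\sqrt{\frac{2\pi}{s\beta}}\ \operatorname{Re}\Big\{G(i\eta)\big[(i\eta-t)^2+o(1)\big]\Big\}.$$

For $t=0,\ \sqrt3\,\eta,\ -\sqrt3\,\eta$, the number $(i\eta-t)^2$ has argument $\pi,\ -\pi/3,\ \pi/3$ respectively. One of these choices brings the argument of $G(i\eta)(i\eta-t)^2$ within $\pi/3$ of zero. For that choice $\mathcal A(P)\ge s^{-C}e^{sJ}$.

On the other hand, Lemma 4.1(ii) gives $P\ge0$ on $L$ and $\int P\varphi\,dm_L\le s^C$. If $C_1$ is large enough, Lemma 2.2 and (4.1) yield $\int P\varphi\,dx<0$. Hence no distribution on $L$ matches to order $\tau s+2$.

This proves the upper bound for $s$ above an absolute constant $s_1$. For smaller $s$, replace $v$ by an integer multiple $Mv$ with $s_1\le M^2s\le4s_1$.

For the lower bound, first let $q=1$. Choose $\tau s$ even and within $2$ of $\tau^*s-C_1\log s$. If $\deg P<\tau s$, then interpolation and (4.1) give

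$$\int P\varphi\,dx=\frac1s\sum_{x\in L}P(x)\varphi(x)-\sum_jP(x_j)\mathcal A(l_j).$$

By Lemma 4.1(iv) and (2.7), $|\mathcal A(l_j)|\le s^Ce^{sJ}\varphi(x_j)$. For large $C_1$ this is less than $\varphi(x_j)/s$. All the weights are then positive, and after normalization they match to order $\tau s-1$.

For diagonal $\Sigma$ we have $s(\Sigma)=\min_j\Sigma_{jj}$, and we take the product of the distributions found for the coordinates. Bounded values of $s$ are absorbed into $C$.///

Proof of Theorem 2.3(c). By symmetry it suffices to treat the plus sign, and we may assume that $r=b(\tau)-\epsilon>0$. Choose $0<\delta<\min(1,\tau)/4$ with $b(\tau-4\delta)\ge r+\epsilon/2$. Take $\tau'\in[\tau-4\delta,\tau-3\delta]$ with $\tau's$ even, and let $\omega$ be the polynomial of Lemma 4.1 for $\tau'$. With $b'=b(\tau')$, put

$$P(x)=(r-x)\Big(\frac{x+b'+1}{r+b'+1}\Big)^{2\lfloor\delta s\rfloor}\omega(x).$$

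Its degree is at most $\lfloor\tau s\rfloor$. On $L$ it is nonnegative for $x\le r$ and nonpositive for $x>r$.

The middle factor is at most $1$ on $[-b'-1,r]$. For $x<-b'-1$ it is at most $(|x|-b')^{s/2}\le\exp\{s(|x|-b')^2/4\}$. So Lemma 4.1(ii) gives

$$\int_{x\le r}P\varphi\,dm_L\le s^C.$$

At a grid point in $[b'+1/s,\,b'+2/s]$, Lemma 4.1(i) gives $\omega\varphi\ge s^{-C}$. Therefore $P\varphi\le-e^{cs}$ at that point.

Part (b), applied to the whole grid, expresses the normal expectation of $P$ as a positive multiple of $\int(1+u)P\varphi\,dm_L$ with $|u|\le1/2$. This expectation is therefore negative. A matching distribution must give it the same value, and so must put mass on $x>r$.///

**5. Choosing the Sample Space.** Under the hypotheses of Theorem 2.3(b), the maximum entropy problem of [1] has a very simple approximate solution.

**Corollary 5.1.** In Theorem 2.3(b) let $\Gamma$ be finite, and let $\nu$ be $\phi$ restricted to $\Gamma$ and normalized. Let $p^*$ maximize entropy among the distributions on $\Gamma$ that match to order $\lfloor\tau s\rfloor$. Then for large $s$ the relative entropy satisfies $D(p^*\|\nu)\le3e^{-cs}$.

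Proof. Since $\log\nu$ is quadratic, its expectation is the same under all matching distributions. So $p^*$ minimizes $D(\cdot\|\nu)$ among them. The distribution $p$ of Theorem 2.3(b) has $p/\nu\le(1+e^{-cs})/(1-e^{-cs})$, which gives the bound.///

Next we count grid points. Define

$$\kappa=2b(\tau^*)/\tau^*.$$

Since $2b/\tau$ decreases to $1$, we have $\kappa>1$. Fix a normal distribution with positive definite correlation matrix $\Sigma_0$, and note that $s(\Sigma_0)\le1$. Let $g(n)$ be the least $g$ such that some product grid, with $g$ equally spaced points per axis, supports matching to order $n$. The meshes and the position of the grid may be chosen freely.

**Corollary 5.2.** As $n\to\infty$,

$$\kappa-o(1)\le\frac{g(n)}n\le\frac{\kappa}{\sqrt{s(\Sigma_0)}}+o(1).$$

In particular $g(n)\sim\kappa n$ if $s(\Sigma_0)=1$. This includes independent parameters, and parameters with a common correlation in $[0,1/2]$.

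Proof. For the upper bound take $\tau<\tau^*$. Give the standardized parameters a common mesh for which $s=n/\tau$. In mesh units each variance is $s/s(\Sigma_0)$. The ellipsoid of Theorem 2.3(b) therefore fits in a cube of side $2(b(\tau)+\epsilon)s/\sqrt{s(\Sigma_0)}$. Let $\epsilon\to0$ and $\tau\to\tau^*$.

For the lower bound consider one marginal, and let $s$ be its variance in mesh units. By Theorem 2.3(a), $s\to\infty$, and we may pass to a subsequence on which $n/s\to t\in[0,\tau^*]$. If $t>0$, part (c) applies with every $\tau<t$ and gives

$$\liminf g/n\ge2b(t)/t\ge\kappa.$$

If $t=0$, let $j=\lfloor n/2\rfloor$. The central moments of orders $2j$ and $2j-2$ have ratio $(2j-1)s$. Hence $g^2\ge(n-2)s$, and $g/n\to\infty$.

Finally, for a common correlation $r\in[0,1/2]$ we have $v^t\Sigma_0v=(1-r)|v|^2+r(\sum_jv_j)^2\ge1$ for every nonzero integer vector $v$.///

The theorem also covers grids that are not rectangular. As in the sampling of band limited functions [18], the best choice is decided by sphere packing.

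**Corollary 5.3.** Let $\Lambda\subset\mathbb R^q$ be a fixed lattice whose shortest nonzero dual vector has length $\lambda_1$. As $h\to0$, the highest order to which the standard normal distribution can be matched on $h\Lambda$ is $(\tau^*+o(1))\lambda_1^2/h^2$. Among lattices of given cell volume, the leading coefficient is largest exactly for the duals of the densest lattice packings.

Proof. Write $\Lambda=T\mathbb Z^q$ and apply Theorem 2.3 with $\Sigma=(h^2T^tT)^{-1}$, for which $s(\Sigma)=\lambda_1^2/h^2$. Maximizing $\lambda_1$ at fixed cell volume is the lattice packing problem for the dual.///

The hexagonal, body centered cubic and $E_8$ lattices are thus asymptotically optimal in dimensions $2$, $3$ and $8$ [19]. They exceed the order of the cubic grid of equal density by the factors $2/\sqrt3$, $2^{1/3}$ and $2$.

**6. Examples.** The table below comes from numerical evaluation of (2.3), (2.6) and (2.9). The proofs do not use these decimals.

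| $1-k^2$ | $\tau$ | $b$ | $\eta$ | $J$ | $2b/\tau$ |
|---|---|---|---|---|---|
| 0.066 | 10.9222 | 5.5503 | 4.5257 | −0.0420 | 1.01633 |
| 0.065 | 10.9536 | 5.5649 | 4.5221 | 0.0301 | 1.01609 |

Table 6.1. Location of the threshold

Interpolation gives $\tau^*\approx10.9405$ and $\kappa\approx1.0162$. For a parameter with standard deviation $\sigma$, an asymptotically smallest grid has mesh about $3.31\,\sigma/\sqrt n$ and extends about $1.68\,\sigma\sqrt n$ on each side of the mean. Signed weights can match to order $n$ on any $n+1$ points, so positivity asymptotically requires about 1.6 percent more points than interpolation does.

Low orders give an informal check. For $q=1$ and $\mu=0$, the polynomial $\prod_{j=0}^{m-1}(x^2-j^2)$ is nonnegative on $\mathbb Z$. In degrees $4$, $8$ and $12$, its expectation passes from negative to positive at $s=1/3$, $0.6980$ and $1.0628$. These values also occur as lattice temperatures in [4]. Their differences are $0.3646$ and $0.3648$, while $4/\tau^*\approx0.3656$.

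As a last example, consider a scheme $u^{\rm new}(x)=\sum_jp(j)u(x+jh)$ for the heat equation $u_t=u_{xx}$, with time step $\Delta t$. It is monotone and exact on polynomial data of degree $n$ precisely when $p$ matches the centered normal distribution of variance $2\Delta t/h^2$ to order $n$. By Theorem 2.3(a), such a scheme needs $\Delta t/h^2\ge(1-o(1))\,n/(2\tau^*)$ as $n\to\infty$. By Corollary 5.2, the narrowest possible stencil spans $(\kappa+o(1))n$ points.

**7. Concluding Remarks.** For normal priors in fixed dimension, the feasibility question raised in [1] is decided at high order by the single number $s(\Sigma)$, provided the grid is wide enough. Below the threshold, the maximum entropy solution is exponentially close to the sampled normal density. Above it, no solution exists.

The failure is hard to detect from the residual of a relaxed problem. For $q=1$, the square of the $r$th Poisson term in the $j$th normalized Hermite moment of the sampled density is $e^{-t}t^j/j!$ in absolute value, where $t=4\pi^2r^2s$. These terms are exponentially small through order $\tau s$ for every fixed $\tau<4\pi^2$. So for $\tau^*<\tau<4\pi^2$ the constraints, written in this basis, can be met to exponentially small error but cannot be met exactly.

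Several questions remain open. The constants in Theorem 2.3(b) depend on $q$, and the compactness argument gives no value for $s_0$. When $s(\Sigma_0)<1$, the threshold for the order is sharp, but Corollary 5.2 only bounds the number of points per axis. Priors other than the normal are not treated here.
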